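\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MLS}{\mathsf{MLS}}
\newcommand{\MLSI}{\mathsf{MLSI}}
\newcommand{\MLSN}{\mathsf{MLS}^{\#}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\rk}{\operatorname{\mathsf{rk}}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}

\title{On the Convex Extensions of Multi-Level Syllogistic\\
by Finiteness, Cardinality, and Rank Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

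\begin{document}
\maketitle

\begin{abstract}
A theory is convex if a conjunction of its literals cannot entail a disjunction of equalities without entailing one of them. This property removes case splits on equalities from the Nelson-Oppen combination method. Cantone, De Domenico, and Maugeri proved that Multi-Level Syllogistic ($\MLS$) is convex, and conjectured the same for two of its extensions. We prove that $\MLS$ stays convex when one adds, all together and with their negations, a finiteness predicate, comparisons of arbitrary cardinalities and of ranks, and congruences and homogeneous linear constraints on finite cardinalities. More generally, one may add all the propositional combinations of membership, Boolean, finiteness, Presburger, cardinality, and rank atoms that are preserved by an explicit lexicographic sum of models. This class is maximal: adding to it any other such combination destroys convexity. For formulae without ranks, membership in the class is decidable. These results confirm the conjecture on finiteness and cardinality constraints. The other conjecture, on the general intersection operator, turns out to be false.\\[.2cm]
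\textbf{Keywords:} convexity, combination of decision procedures, computable set theory, cardinality constraints.
\end{abstract}

\section*{Introduction}

Proof obligations in software verification often speak at once of collections, of their sizes, and of data from other theories. The Nelson-Oppen method \cite{NO79} handles such mixtures by letting decision procedures for stably infinite theories with disjoint signatures exchange equalities between variables. If the theories are \emph{convex}, single equalities suffice. Otherwise the method has to branch on disjunctions of equalities. It is therefore useful to know how much a language can express before it loses convexity.

For pure set theory, this question was raised by Cantone, De Domenico, and Maugeri \cite{CDM21}. Their main theorem states that Multi-Level Syllogistic \cite{FOS80}, the quantifier-free language $\MLS$ of membership and Boolean operations, is convex. They showed that singletons, powersets, general unions, and Cartesian products each destroy convexity. They also conjectured that two other extensions are convex: one with a finiteness predicate and some (unspecified) cardinality constraints, and the extension $\MLSI$ with the general intersection operator. We know of no later work that settles either conjecture.

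The \emph{decision} problem for the constructs considered here has a long history. See \cite{COP90} for finiteness, \cite{CC89,CCS90} for ranks and cardinalities of nested sets, and \cite{Zar02,KR07,BBRT18} for cardinalities of flat sets. Closer to our methods is the study of constraint satisfaction through polymorphisms. Bodirsky and Hils \cite[Fact~9 and Proposition~16]{BH12} showed that the Boolean set constraints preserved by disjoint union of models are those definable by Horn clauses over equations; their language has no membership, cardinalities, or ranks. For $\omega$-categorical structures, convexity is characterized by binary injective polymorphisms (see \cite[Theorem~3.1]{BG20}), and we borrow the finite step of that argument. Lexicographic operations are familiar from temporal constraints \cite{BK10}, and Horn definability plays a central role for linear Diophantine constraints \cite{BMMM18}.

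\smallskip

We work in a quantifier-free language $\Lang$ that extends $\MLS$ with finiteness, Presburger constraints on finite cardinalities, and comparisons of cardinalities and of ranks. We define a \emph{lexicographic sum} of two set assignments, and call a formula \emph{lex-closed} if this sum preserves it. Our results are as follows.
\begin{itemize}
\item Every extension of $\MLS$ by lex-closed formulae is convex (Theorem~\ref{thm:convex}). This covers the theory $\MLSN$, which adds finiteness, cardinality and rank comparisons, congruences, and homogeneous linear constraints, all in both polarities, as well as unnegated lower bounds on cardinalities. Convexity even holds for disjunctions that mix set equalities, finiteness statements, and homogeneous linear equations.

\item Every $\Lang$-formula that is not lex-closed yields a non-convex extension once a few explicit lex-closed formulae, its \emph{companions}, are added with it. Hence the lex-closed formulae form a maximal convex class within $\Lang$ (Theorem~\ref{thm:converse}). For propositional combinations of Boolean equations, finiteness statements, and Presburger constraints, we obtain a decidable test that tells exactly which ones can be added to $\MLSN$ (Corollary~\ref{cor:presburger}).

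\item The theory $\MLSI$ is not convex (Theorem~\ref{thm:MLSI}).
\end{itemize}
``Maximal'' cannot be improved to ``greatest'': two convex extensions of $\MLS$ may have a non-convex union (Example~\ref{ex:nogreatest}).

\begin{center}---------------\end{center}

Section~\ref{sec:syntax} presents the languages. Section~\ref{sec:convex} proves the convexity theorem and explains how to recognize lex-closed formulae. Section~\ref{sec:nonconvex} contains the converse and the counterexample for $\MLSI$. Section~\ref{sec:conclusions} lists some open questions.

\section{Syntax and semantics of the extensions of $\MLS$}\label{sec:syntax}

\emph{Terms} $s,t,\ldots$ are built from set variables and $\varnothing$ by means of $\cup$, $\cap$, and $\setminus$. A \emph{linear form} is an expression $\ell=a_1\#t_1+\cdots+a_n\#t_n$ with integer coefficients. The formulae of $\Lang$ are the propositional combinations of atoms of the types
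\[
\begin{array}{llll}
\text{(A1) } s=t, & \text{(A2) } x\in t, & \text{(A3) } \Fin(t), & \text{(A4) } \ell+c\geq 0,\\[2pt]
\text{(A5) } \ell\equiv c \pmod m,\quad & \text{(A6) } |s|\leq|t|,\quad & \text{(A7) } \rk s\leq\rk t,\quad &
\end{array}
\]
where $x$ is a variable and $c,m$ are integers with $m\geq1$. We write $\Vars(\psi)$ for the set of variables of $\psi$.

We reason in ZFC. A \textsc{set assignment} $M$ over a finite set $X$ of variables maps $X$ into the von Neumann universe $\V=\bigcup_\xi\V_\xi$, and extends to terms in the obvious way. The rank $\rk d$ of a set $d$ is the least $\xi$ with $d\subseteq\V_\xi$. The atom $\Fin(t)$ says that $Mt$ is finite, and (A6) compares arbitrary, possibly infinite, cardinals. A linear form $\ell$ is \textsc{defined} in $M$ if all the sets $Mt_i$ are finite, and then its value is $M\ell\coloneqq\sum_i a_i|Mt_i|$. An atom (A4) or (A5) is true in $M$ if $\ell$ is defined and its value satisfies the stated condition.

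Inclusion, the relations $=$ and $<$ between cardinalities or between ranks, and $\ell\geq k$ are the usual abbreviations. Moreover, $\ell=0$ stands for $\ell\geq0\wedge-\ell\geq0$, and $|t|\geq k$ stands for $\neg\Fin(t)\vee\#t\geq k$.

The atoms of $\MLS$ are $x\in y$, $x=\varnothing$, $x=y$, $x\subseteq y$, and $x=y\star z$ with $\star\in\{\cup,\cap,\setminus\}$. Given a set $\Gamma$ of $\Lang$-formulae, an \textsc{$\MLS[\Gamma]$-conjunction} is a finite conjunction of $\MLS$-literals and of \emph{instances} of members of $\Gamma$, obtained by substituting variables for variables. The theory $\MLS[\Gamma]$ is \textsc{convex} if, for every such conjunction $\varphi$ and every finite nonempty set $\mathcal E$ of equalities between variables,
\[
\models\varphi\rightarrow\textstyle\bigvee\mathcal E
\quad\Longrightarrow\quad
\models\varphi\rightarrow\chi\ \text{ for some }\chi\in\mathcal E.
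\]
Note that the negation of a member of $\Gamma$ is not automatically available.

Finally, $\MLSN$ is the theory $\MLS[\Gamma^\#]$, where $\Gamma^\#$ consists of all the formulae
\begin{gather*}
s=t,\qquad x\in t,\qquad \Fin(t),\qquad \ell\geq0,\qquad \ell=0,\qquad \ell\equiv c\pmod m,\\
|s|\leq|t|,\qquad |s|=|t|,\qquad \rk s\leq\rk t,\qquad \rk s=\rk t,
\end{gather*}
of their negations, and of the lower bounds $|t|\geq k$ and $\ell\geq k$, for $k\in\mathbb N$. Negated lower bounds cannot be allowed in general, since $|x|\leq 2$ already destroys convexity \cite[Lemma~3.1]{CDM21}.

\section{Convexity of the lex-closed extensions of $\MLS$}\label{sec:convex}

Let $M$ and $N$ be set assignments over $X$. Their \textsc{lexicographic sum} $M\oplus N$ is the following truth valuation of the atoms over $X$.
\begin{enumerate}[label=(L\arabic*)]
\item An atom $s=t$ or $\Fin(t)$ is true iff it is true in both $M$ and $N$.
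\item An atom $x\in t$ has the same value as in $M$.
\item An atom $\ell+c\geq0$ is true iff $\ell$ is defined in both $M$ and $N$ and the first nonzero entry of $(M\ell,N\ell,c)$, if there is one, is positive.
\item An atom $\ell\equiv c\pmod m$ is true iff it is true in $M$ and $\ell$ is defined in $N$.
\item An atom $|s|\leq|t|$ has the same value as in $M$ if $M(s\cup t)$ is infinite. It has the same value as in $N$ if $M(s\cup t)$ is finite and $N(s\cup t)$ is infinite. Otherwise it has the value that (L3) gives to $\#t-\#s\geq0$.
\item An atom $\rk s\leq\rk t$ has the same value as in $M$ if $M(s\cup t)\neq\emptyset$, and the same value as in $N$ otherwise.
\end{enumerate}
This valuation extends to formulae by the propositional rules. A formula $\psi$ is \textsc{lex-closed} if $M\models\psi$ and $N\models\psi$ always imply $M\oplus N\models\psi$.

\subsubsection*{Proof overview}

By (L1), the sum falsifies every equality that one of the summands falsifies. Convexity will therefore follow once we show that, on any finite set of atoms, $M\oplus N$ coincides with an actual set assignment.

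In \cite{CDM21}, a model is enlarged by one element and its memberships are then repaired by further insertions, which can change cardinalities and ranks. We instead prescribe the size and rank of every Venn region in advance, and build a new model to these specifications. A finite region receives $\alpha$ elements for each element it has in $M$, and $\beta$ for each element it has in $N$, where $\alpha\gg\beta\gg1$. Ranks and infinite cardinalities that come from $M$ are placed above those that come from $N$. Memberships between variables are copied from $M$.

\begin{example}
Consider the formula
\[
\varphi\ \coloneqq\ x\cap y=\varnothing\ \wedge\ x\in z\ \wedge\ \#x+\#y\equiv1\!\!\pmod 2\ \wedge\ (\#x-2\#y\geq1\ \vee\ \#y-2\#x\geq1).
\]
It has the models $M$ and $N$ given by
\[
Mx=\{\emptyset\},\quad My=\emptyset,\quad Mz=\{\{\emptyset\}\},\qquad\qquad Nx=\emptyset,\quad Ny=Nz=\{\emptyset\}.
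\]
The first refutes $x=\varnothing$ and the second refutes $y=\varnothing$. A plain disjoint union would give $|x|=|y|=1$, against both numerical conjuncts. With weights we get $|x|=\alpha$ and $|y|=\beta$, and both conjuncts hold when $\alpha$ is odd, $\beta$ is even, and $\alpha>2\beta$. \qed
\end{example}

\subsubsection*{Proof details}

Fix a finite nonempty set $X$ of variables. A \emph{region} is a nonempty set $\sigma\subseteq X$. We associate with it the term $r_\sigma\coloneqq\bigcap_{x\in\sigma}x\setminus\bigcup_{x\in X\setminus\sigma}x$. Every term over $X$ is equivalent to a disjoint union of terms $r_\sigma$.

A \emph{profile} is a pair $(\kappa,\lambda)$, where $\kappa$ maps regions to cardinals and $\lambda$ maps variables to subsets of $X$. The profile of an assignment $M$ is given by
\[
\kappa_M(\sigma)\coloneqq|Mr_\sigma|,\qquad \lambda_M(x)\coloneqq\{y\in X\mid Mx\in My\}.
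\]
Thus $Mx\in Mr_\sigma$ iff $\lambda_M(x)=\sigma$. In a profile, a region $\sigma$ is \emph{live} if $\kappa(\sigma)>0$, and $x\sim y$ means that $x$ and $y$ belong to the same live regions. For the profile of $M$, this says that $Mx=My$. Hence the profile of any assignment satisfies the following conditions:
\begin{enumerate}[label=(P\arabic*)]
\item if $x\sim y$, then $\lambda(x)=\lambda(y)$;
\item the relation $\{(x,y)\mid y\in\lambda(x)\}$ has no cycles;
\item for each region $\sigma$, the number $n_\sigma$ of $\sim$-classes on which $\lambda$ equals $\sigma$ is at most $\kappa(\sigma)$.
\end{enumerate}
The converse is a version of the classical model construction for $\MLS$ \cite{FOS80}. We need it in the following exact form.

\begin{lemma}\label{lem:profile}
Let $(\kappa,\lambda)$ satisfy \textup{(P1)--(P3)}. Let $\eta$ be a nonzero limit ordinal with $|\V_\eta|\geq\sum_\sigma\kappa(\sigma)$, and let $\zeta_\sigma\geq\eta$ be a limit ordinal for each region $\sigma$. Then there is an assignment $P$ with profile $(\kappa,\lambda)$ such that
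\[
Pr_\sigma=J_\sigma\cup\{Py\mid\lambda(y)=\sigma\},
\]
where $|J_\sigma|+n_\sigma=\kappa(\sigma)$ and every member of $J_\sigma$ has rank $\zeta_\sigma$.
\end{lemma}
\begin{proof}
By (P3), there are pairwise disjoint sets $U_\sigma\subseteq\V_\eta$ with $|U_\sigma|+n_\sigma=\kappa(\sigma)$. The sets $J_\sigma\coloneqq\{\V_{\zeta_\sigma}\setminus\{u\}\mid u\in U_\sigma\}$ are pairwise disjoint and have the required sizes, and their members have the required ranks. By (P2), we may define recursively
\[
Px\ \coloneqq\ \bigcup_{\sigma\ni x}J_\sigma\ \cup\ \{Py\mid x\in\lambda(y)\}.
\]
Put $B_\sigma\coloneqq J_\sigma\cup\{Py\mid\lambda(y)=\sigma\}$. Then $Px=\bigcup_{\sigma\ni x}B_\sigma$, and $B_\sigma\neq\emptyset$ iff $\sigma$ is live. Thus $x\sim y$ implies $Px=Py$. Only finitely many ranks occur among the members of $Px$, so $\rk Px$ is zero or a successor. Consequently, no $Px$ belongs to any $J_\sigma$.

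We show, by induction on $\rk Px$, that $Px=Py$ implies $x\sim y$. Let $\sigma\ni x$ be live and pick $u\in B_\sigma$. As $u\in Py$, we have $u\in B_\tau$ for some $\tau\ni y$. If $u\in J_\sigma$, then $u\in J_\tau$, so $\tau=\sigma$. Otherwise $u=Pz=Pz'$ with $\lambda(z)=\sigma$ and $\lambda(z')=\tau$. Then $z\sim z'$ by induction, and (P1) gives $\tau=\sigma$ again. So $y\in\sigma$, and $x\sim y$ follows by symmetry.

Together with (P1), this shows that the sets $B_\sigma$ are pairwise disjoint, that $|B_\sigma|=|J_\sigma|+n_\sigma$, and that $Px\in B_\sigma$ iff $\lambda(x)=\sigma$. Hence $Pr_\sigma=B_\sigma$, and $P$ has profile $(\kappa,\lambda)$.
\end{proof}

Given $M$ and $N$, we attach two labels to each term, and order labels lexicographically:
\[
\rho(t)\coloneqq\begin{cases}(1,\rk Mt)&\text{if }Mt\neq\emptyset,\\ (0,\rk Nt)&\text{otherwise,}\end{cases}
\qquad
\gamma(t)\coloneqq\begin{cases}(2,|Mt|)&\text{if $Mt$ is infinite,}\\ (1,|Nt|)&\text{if only $Nt$ is infinite,}\\ (0,0)&\text{if both are finite.}\end{cases}
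\]
For both labellings, the label of a union is the maximum of the labels of its parts. Rule (L6) makes $\rk s\leq\rk t$ true iff $\rho(s)\leq\rho(t)$. When $\gamma(s\cup t)\neq(0,0)$, rule (L5) makes $|s|\leq|t|$ true iff $\gamma(s)\leq\gamma(t)$.

For positive integers $\alpha$ and $\beta$, an assignment $P$ over $X$ is an \emph{$(\alpha,\beta)$-sum} of $M$ and $N$ if:
\begin{enumerate}[label=(S\arabic*)]
\item for every term $t$, the set $Pt$ is finite iff $Mt$ and $Nt$ are, and then $|Pt|=\alpha|Mt|+\beta|Nt|$;
\item $P$ agrees with $M\oplus N$ on all atoms (A1), (A2), and (A7), and on all atoms $|s|\leq|t|$ with $P(s\cup t)$ infinite.
\end{enumerate}
We say that $P$ \emph{lies above} a set $b$ if every nonempty $Pt$ has rank greater than $\rk b$ and every infinite $Pt$ has cardinality greater than $|b|$.

\begin{lemma}\label{lem:sum}
For all $M$ and $N$ over $X$, all $\alpha,\beta>|X|$, and every set $b$, there is an $(\alpha,\beta)$-sum of $M$ and $N$ that lies above $b$.
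\end{lemma}
\begin{proof}
Let $g$ be a strictly increasing map from the finitely many labels $\gamma(r_\sigma)\neq(0,0)$ to infinite cardinals greater than $|b|$. Put $\lambda\coloneqq\lambda_M$ and
\[
\kappa(\sigma)\coloneqq\begin{cases}\alpha|Mr_\sigma|+\beta|Nr_\sigma|&\text{if }\gamma(r_\sigma)=(0,0),\\ g(\gamma(r_\sigma))&\text{otherwise.}\end{cases}
\]
A region is live iff it is live in $M$ or in $N$, and in that case $\kappa(\sigma)>|X|$. In particular, $x\sim y$ implies $Mx=My$, which gives (P1). Condition (P2) is inherited from $M$. If $n_\sigma>0$, then $\sigma$ is live in $M$, so (P3) holds too.

Let $\eta>\rk b$ be as in Lemma~\ref{lem:profile}, and let $h$ be a strictly increasing map from the labels $\rho(r_\sigma)$ to limit ordinals $\geq\eta$. Apply that lemma with $\zeta_\sigma\coloneqq h(\rho(r_\sigma))$ to obtain $P$. Summing over regions, we get (S1) and agreement on the atoms (A1) and (A2). We also get $|Pt|=g(\gamma(t))>|b|$ whenever $Pt$ is infinite, which settles the cardinality comparisons in (S2).

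As for ranks, we claim that all members of $Pr_\sigma$ have rank at most $\zeta_\sigma$. We use induction on $\zeta_\sigma$. Only the members $Py$ with $\lambda(y)=\sigma$ need attention. For these, $My\in Mr_\sigma$, so $\rho(y)<\rho(r_\sigma)$, and therefore $\zeta_\tau<\zeta_\sigma$ for every $\tau\ni y$. By induction, all members of $Py$ have rank less than $\zeta_\sigma$. Hence $\rk Py\leq\zeta_\sigma$, as claimed.

If $\sigma$ is live, then $\kappa(\sigma)>n_\sigma$, so $J_\sigma\neq\emptyset$ and $\rk Pr_\sigma=\zeta_\sigma+1$. Now $Pt$ is empty iff $\rho(t)=(0,0)$, and otherwise $\rk Pt=h(\rho(t))+1>\rk b$. This gives agreement on the atoms (A7), and shows that $P$ lies above $b$.
\end{proof}

Next we choose the weights. Let $\A$ be a finite set of atoms over $X$, and let $m$ be the least common multiple of its moduli ($m=1$ if there are none). Consider the atoms (A4) of $\A$, together with $\#t-\#s\geq0$ for each atom $|s|\leq|t|$ of $\A$. Let $H$ be the least positive integer that exceeds $\abs(N\ell)+\abs(c)$ for each of these atoms $\ell+c\geq0$ whose form $\ell$ is defined in $N$. We call $(\alpha,\beta)$ \emph{adequate} for $\A$ and $N$ if
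\begin{equation}\label{eq:adequate}
\beta\geq H,\qquad \alpha\geq H\beta,\qquad \alpha\equiv1\pmod m,\qquad \beta\equiv0\pmod m.
\end{equation}
There are adequate pairs with both entries arbitrarily large.

\begin{lemma}\label{lem:weights}
Let $(\alpha,\beta)$ be adequate for $\A$ and $N$, and let $P$ satisfy \textup{(S1)}. Then $P$ agrees with $M\oplus N$ on the atoms of $\A$ of types \textup{(A3)--(A5)}, and on its atoms $|s|\leq|t|$ with $P(s\cup t)$ finite.
\end{lemma}
\begin{proof}
Atoms (A3) are immediate. A form $\ell$ is defined in $P$ iff it is defined in $M$ and $N$, and then $P\ell=\alpha M\ell+\beta N\ell\equiv M\ell\pmod m$. This settles (A5).

Let $\ell+c\geq0$ be one of the atoms used to define $H$, with $\ell$ defined in $P$. We have $\abs(\beta N\ell+c)<\beta H\leq\alpha$ and $\abs(c)<\beta$. So $P\ell+c$ has the sign of the first nonzero entry of $(M\ell,N\ell,c)$, and is zero if there is none. This settles the remaining atoms.
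\end{proof}

Lemmas~\ref{lem:sum} and~\ref{lem:weights} together give the following result.

\begin{corollary}\label{cor:realize}
For all $M$ and $N$ over $X$ and every finite set $\A$ of atoms over $X$, some set assignment agrees with $M\oplus N$ on $\A$. In particular, a formula equivalent to a lex-closed one is lex-closed.
\end{corollary}

It remains to supply lex-closed formulae. We call $s=t$, $\Fin(t)$, and $\ell=0$ the \emph{conjunctive} formulae. By (L1) and (L3), each of them holds in $M\oplus N$ iff it holds in both $M$ and $N$.

\begin{lemma}\label{lem:supply}
The following formulae are lex-closed:
\begin{enumerate}[label=\textup{(\alph*)}]
\item all combinations, by $\wedge$ and $\vee$, of membership literals, of negations of conjunctive formulae, and of formulae $\neg(\ell\geq0)$, $\neg(\ell\equiv c\pmod m)$, $\rk s<\rk t$, and $|t|\geq k$;
\item all members of $\Gamma^\#$, and hence all $\MLS$-literals;
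\item instances and conjunctions of lex-closed formulae, and implications $\chi\rightarrow\psi$ with $\chi$ conjunctive and $\psi$ lex-closed.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (L1)--(L6), each listed formula holds in $M\oplus N$ as soon as it holds in $M$, whatever $N$ is. For $\rk s<\rk t$, and for $|t|\geq k$ with $k\geq1$, this uses $Mt\neq\emptyset$. The property passes to conjunctions and disjunctions.

(b) Conjunctive formulae and congruences are immediate. Let $\ell\geq k$ hold in $M$ and $N$, with $k\in\mathbb N$. Then either $M\ell>0$, or $M\ell=k=0$ and $N\ell\geq0$. In both cases (L3) makes it true.

The two atoms $|s|\leq|t|$ and $|t|\leq|s|$ either both take their values from $M$ or both take them from $N$. Indeed, in the last case of (L5), they follow $M$ if $|Ms|\neq|Mt|$, and $N$ otherwise. Hence every propositional combination of these two atoms is lex-closed. By (L6), the same holds for ranks. The other members of $\Gamma^\#$ fall under (a).

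(c) Only implications need an argument. Let $M$ and $N$ satisfy $\chi\rightarrow\psi$. If $M\oplus N\models\chi$, then both $M$ and $N$ satisfy $\chi$, hence $\psi$. So $M\oplus N\models\psi$.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\varphi$ be lex-closed and let $\chi_1,\ldots,\chi_n$, with $n\geq1$, be formulae of the types $s=t$, $\Fin(t)$, or $\ell=0$. If $\models\varphi\rightarrow\bigvee_i\chi_i$, then $\models\varphi\rightarrow\chi_i$ for some $i$.

Consequently, $\MLS[\Gamma]$ is convex for every set $\Gamma$ of lex-closed formulae. In particular, $\MLSN$ is convex.
\end{theorem}
\begin{proof}
Suppose that each $\varphi\wedge\neg\chi_i$ has a model $N_i$, all over the same variables. Put $P_1\coloneqq N_1$. By Corollary~\ref{cor:realize}, let $P_{i+1}$ agree with $P_i\oplus N_{i+1}$ on the atoms of $\varphi,\chi_1,\ldots,\chi_n$. By induction, $P_i$ satisfies $\varphi$ and falsifies $\chi_1,\ldots,\chi_i$. So $P_n$ refutes $\varphi\rightarrow\bigvee_i\chi_i$. The other claims follow by Lemma~\ref{lem:supply}.
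\end{proof}

The main theorem of \cite{CDM21} is the case $\Gamma=\emptyset$.

\subsection{Recognizing lex-closed formulae}

Within $\MLS$ itself there is a syntactic description. It extends the Horn description of \cite{BH12} to formulae with membership.

\begin{lemma}\label{lem:clauses}
A propositional combination $\psi$ of $\MLS$-atoms is lex-closed iff it is equivalent to a conjunction of clauses of the forms
\[
t=\varnothing\rightarrow s=\varnothing\qquad\text{and}\qquad t=\varnothing\rightarrow\delta,
\]
where $\delta$ is a possibly empty disjunction of literals $x\in y$ and $x\notin y$.
\end{lemma}
\begin{proof}
Such clauses are lex-closed by Lemma~\ref{lem:supply}. Conversely, let $\psi$ be lex-closed. Its truth value depends only on the set of live regions and on $\lambda$, for which there are finitely many choices. So it suffices to find, for each $A\not\models\psi$, a clause over $\Vars(\psi)$ that follows from $\psi$ and fails in $A$.

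Let $t$ be the union of the terms $r_\sigma$ that are empty in $A$, and put $\psi'\coloneqq\psi\wedge t=\varnothing$. If no model $M$ of $\psi'$ has $\lambda_M=\lambda_A$, take $t=\varnothing\rightarrow\delta$, where $\delta$ collects the membership literals that are false in $A$.

Otherwise, let $M$ be such a model. Suppose that every region live in $A$ is live in some model of $\psi'$. Starting from $M$, add these models on the right one at a time, using Corollary~\ref{cor:realize}. The result is a model of $\psi$ with the same live regions and the same $\lambda$ as $A$, which is impossible. So some region $\sigma$ that is live in $A$ is empty in all models of $\psi'$, and we take $t=\varnothing\rightarrow r_\sigma=\varnothing$.
\end{proof}

\begin{lemma}\label{lem:decide}
It is decidable whether an $\Lang$-formula without rank atoms is lex-closed.
\end{lemma}
\begin{proof}
Let $X\coloneqq\Vars(\psi)$, and let $\psi'$ be a copy of $\psi$ on a disjoint set $X'$ of variables. A pair $M,N$ can be regarded as one assignment over $X\cup X'$. Rules (L1)--(L5) then express $M\oplus N\models\psi$ by a computable rank-free formula $\psi^\oplus$. So $\psi$ is lex-closed iff $\psi\wedge\psi'\wedge\neg\psi^\oplus$ is unsatisfiable.

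Satisfiability of rank-free formulae is decided by the usual reduction to arithmetic (cf.\ \cite{CCS90,KR07}). Their truth depends only on the profile, and by Lemma~\ref{lem:profile} the profiles of assignments are those satisfying (P1)--(P3). Enumerate the choices of the live regions, of the infinite ones among them, of the weak order of the infinite cardinalities, and of a map $\lambda$ obeying (P1) and (P2). Every such weak order is realized by alephs. For each choice, liveness, (P3), and the formula become a Presburger condition on the finite values $\kappa(\sigma)$, whose satisfiability is decidable.
\end{proof}

\section{Non-convex extensions of $\MLS$}\label{sec:nonconvex}

We now show that convexity forces lex-closure in the presence of a few auxiliary formulae. The set $\Comp(\psi)$ of \textsc{companions} of an $\Lang$-formula $\psi$ consists of:
\begin{enumerate}[label=(C\arabic*)]
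\item $x\in y\vee x'\in y'$, if $\psi$ has an atom (A2);
\item $\Fin(x)$ and $|x|=|y|$, if $\psi$ has an atom of one of the types (A3)--(A6);
\item $\#x\equiv1\pmod{m'}$, for each modulus $m'$ occurring in $\psi$;
\item $|x|<|y|\vee x\cup y=\varnothing$, if $\psi$ has an atom (A6);
\item $\rk x=\rk y$ and $\rk x<\rk y\vee x\cup y=\varnothing$, if $\psi$ has an atom (A7).
\end{enumerate}
We put $\Comp(\Gamma)\coloneqq\bigcup_{\psi\in\Gamma}\Comp(\psi)$.

\begin{lemma}\label{lem:comp}
All companions are lex-closed.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:supply} covers all but the disjunctions in (C4) and (C5). Let $M$ and $N$ satisfy one of these. If $x\cup y$ is empty in one of the two assignments, then $M\oplus N$ agrees with the other on both disjuncts. Otherwise both satisfy the strict comparison, which is lex-closed.
\end{proof}

Let $\R$ be a finite family of sets that contains $\{\emptyset\}$ and is closed under $\cup$ and $\setminus$, and let $K\geq1$. A map $F\colon\R^K\to\V$ \emph{preserves} a formula $\theta(x_1,\ldots,x_n)$ if, for all $a^1,\ldots,a^n\in\R^K$,
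\[
\theta(a^1_k,\ldots,a^n_k)\text{ holds for }k=1,\ldots,K
\quad\Longrightarrow\quad
\theta(F(a^1),\ldots,F(a^n))\text{ holds.}
\]
The next lemma is the standard passage from convexity to injective polymorphisms (cf.\ \cite{BG20}).

\begin{lemma}\label{lem:poly}
If $\Delta$ is finite and $\MLS[\Delta]$ is convex, then some injective map $F\colon\R^K\to\V$ preserves $x\in y$, $x=y\cup z$, $x=y\setminus z$, and all members of $\Delta$.
\end{lemma}
\begin{proof}
Take a variable $v_a$ for each $a\in\R^K$, and let $\pi_k$ be the assignment $v_a\mapsto a_k$. Let $\Phi$ be the conjunction of all instances, in these variables, of the listed formulae that are true in every $\pi_k$. Each $\pi_k$ satisfies $\Phi$, so $\Phi$ entails no equality $v_a=v_b$ with $a\neq b$. By convexity, $\Phi$ has a model in which the variables take pairwise distinct values. Let $F(a)$ be the value of $v_a$ in this model.
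\end{proof}

Nothing guarantees that $F$ itself behaves lexicographically. However, when $K$ is large, we can distribute two models among its arguments so that it does.

\begin{lemma}\label{lem:main}
Let $\MLS[\{\psi\}\cup\Comp(\psi)]$ be convex, and let $M$ and $N$ be models of $\psi$ over $X$. Suppose that $M=N$, or that $M$ lies above $b\coloneqq\bigcup_{x\in X}Nx$. Then $M\oplus N\models\psi$.
\end{lemma}
\begin{proof}
Let $\A$ be the set of atoms of $\psi$, let $m$ and $H$ be as in \eqref{eq:adequate}, and put
\[
K\coloneqq(H+1)Hm^2+3.
\]
By a \emph{value} we mean one of the finitely many sets $Mt$ and $Nt$. Let $\R$ be the closure under $\cup$ and $\setminus$ of the following finite family:
\begin{itemize}
\item all values, and the sets $\{\emptyset\}$, $\{Mx\}$, and $\{Nx\}$, for $x\in X$;
\item the singletons of all members of finite values, and of one member of each infinite value.
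\end{itemize}
Take $F$ from Lemma~\ref{lem:poly}, with $\Delta=\{\psi\}\cup\Comp(\psi)$.

For $d\in\R$, let $d^{[k]}$ be the tuple with $d$ in position $k$ and $\emptyset$ elsewhere, and put $F_k(d)\coloneqq F(d^{[k]})$. The map $F$ commutes with $\cup$ and $\setminus$, taken coordinatewise. Hence it also commutes with $\cap$ and sends $(\emptyset,\ldots,\emptyset)$ to $\emptyset$. Thus each $F_k$ is injective and commutes with the Boolean operations, and $F(a)$ is the disjoint union of the sets $F_k(a_k)$.

Given $Q\subseteq\{1,\ldots,K\}$, let $Px$ be the image under $F$ of the tuple that has $Nx$ at the positions in $Q$ and $Mx$ elsewhere. Then $P\models\psi$, since $F$ preserves $\psi$. For each term $t$, we have the disjoint decomposition
\begin{equation}\label{eq:decomp}
Pt\ =\ \bigcup_{k\notin Q}F_k(Mt)\ \cup\ \bigcup_{k\in Q}F_k(Nt).
\end{equation}
It suffices to choose $Q$ so that $P$ agrees with $M\oplus N$ on $\A$. We will single out at most three \emph{reserved} positions, which do not depend on $Q$, and take $Q$ nonempty, proper, and free of reserved positions. By \eqref{eq:decomp} and injectivity, any such $Q$ gives agreement on the atoms (A1). Each of the following steps is carried out only if $\psi$ has atoms of the relevant types, so that the companions it uses are available.

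\paragraph{Membership: atoms (A2).}
Let $D\coloneqq\{Mx,Nx\mid x\in X\}$. For $a\in D^K$, preservation of $\in$ gives $F(a)\in F(\{a_1\},\ldots,\{a_K\})$. So $F(a)\in F_k(\{a_k\})$ for exactly one position $k=k(a)$.

We claim that $k(a)$ does not depend on $a$. Let $a,a'\in D^K$ and $k\coloneqq k(a)$. Let $e$ be the tuple $(\{a_1\},\ldots,\{a_K\})$ with its $k$-th entry replaced by $\emptyset$, and let $e'\coloneqq\{a'_k\}^{[k]}$. At every position $j$ we have $a_j\in e_j$ or $a'_j\in e'_j$. By (C1), $F(a)\in F(e)$ or $F(a')\in F(e')$. The former is impossible, because $F(e)$ is disjoint from $F_k(\{a_k\})$. The latter says that $k(a')=k$.

Reserve the common value $k_0$. For $a\in D^K$ and $e\in\R^K$, the set $F_{k_0}(\{a_{k_0}\})$ is included in $F(e)$ if $a_{k_0}\in e_{k_0}$, and is disjoint from $F(e)$ otherwise. So $F(a)\in F(e)$ iff $a_{k_0}\in e_{k_0}$. Since $k_0\notin Q$, we obtain $Px\in Pt$ iff $Mx\in Mt$.

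\paragraph{The other reserved positions.}
If $\psi$ has atoms (A6), reserve a position $k$ that maximizes $|F_k(b)|$. If it has atoms (A7), reserve one that maximizes $\rk F_k(b)$.

\paragraph{Finite cardinalities: atoms (A3)--(A6).}
Put $w_k\coloneqq|F_k(\{\emptyset\})|$. By (C2) and injectivity, $w_k$ is a positive integer, and $|F_k(\{u\})|=w_k$ for every singleton $\{u\}\in\R$. Hence $|F_k(d)|=w_k|d|$ for every finite value $d$.

If $d$ is an infinite value, take $u\in d$ with $\{u\}\in\R$. By (C2), $F_k(d)$ is equinumerous with its proper subset $F_k(d\setminus\{u\})$, so it is infinite. By \eqref{eq:decomp}, $P$ therefore satisfies (S1) with
\[
\alpha\coloneqq\sum_{k\notin Q}w_k,\qquad \beta\coloneqq\sum_{k\in Q}w_k.
\]
Applying (C3) to the tuple $(\{\emptyset\},\ldots,\{\emptyset\})$ gives $\alpha+\beta\equiv1\pmod m$.

Now form $H+1$ disjoint groups of $Hm^2$ unreserved positions. In each group select $Hm$ positions whose weights $w_k$ are congruent modulo $m$. The total weight of each selection is a multiple of $m$ and is at least $H$. Let $Q$ be a selection of least total weight. The other $H$ selections contribute to $\alpha$, so $\alpha\geq H\beta$. Thus \eqref{eq:adequate} holds. Lemma~\ref{lem:weights} gives agreement on the atoms (A3)--(A5) of $\psi$, and on its atoms $|s|\leq|t|$ with $P(s\cup t)$ finite.

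If $\psi$ has no atoms (A3)--(A6), let $Q$ consist of one unreserved position.

\paragraph{Infinite cardinalities and ranks: atoms (A6) and (A7).}
We treat the two cases together. For (A6), let $\mu$ be cardinality and call a set \emph{large} if it is infinite. For (A7), let $\mu$ be rank and call a set large if it is nonempty. In both cases, a value $d$ is large iff $F_k(d)$ is, and large sets have greater $\mu$ than all others.

For $d,d'\in\R$, apply the companions to $d^{[k]}$ and $d'^{[k]}$. If $\mu(d)=\mu(d')$, we get $\mu(F_k(d))=\mu(F_k(d'))$. If $\mu(d)<\mu(d')$, then $F_k(d')\neq\emptyset$, and we get $\mu(F_k(d))<\mu(F_k(d'))$. A maximum of finitely many strictly increasing functions is strictly increasing. Hence
\[
f(t)\coloneqq\max_{k\notin Q}\mu(F_k(Mt))\qquad\text{and}\qquad f'(t)\coloneqq\max_{k\in Q}\mu(F_k(Nt))
\]
are strictly increasing functions of $\mu(Mt)$ and of $\mu(Nt)$, respectively. By \eqref{eq:decomp}, we have $\mu(Pt)=\max(f(t),f'(t))$ whenever $Pt$ is large.

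If $M=N$, it follows that $P$ orders its large sets by $\mu$ just as $M$ does, which is what (L5) and (L6) prescribe.

Suppose instead that $M$ lies above $b$, and let $j\notin Q$ be the position reserved for $\mu$. If $Mt$ is large, then for every term $s$,
\[
f(t)\ \geq\ \mu(F_j(Mt))\ >\ \mu(F_j(b))\ \geq\ \max_{k\in Q}\mu(F_k(b))\ \geq\ f'(s).
\]
In particular, $\mu(Pt)=f(t)$. If only $Nt$ is large, then $\mu(Pt)=f'(t)$. So the terms that are large in $M$ come on top, ordered as in $M$. Below them come the terms that are large only in $N$, ordered as in $N$, and then all the others. This is again what (L5) and (L6) prescribe.

There remain the comparisons in which neither $Ps$ nor $Pt$ is large. For cardinalities, they were handled in the previous step. For ranks, $s$ and $t$ are then empty in $M$, $N$, and $P$, so the atom is true in both $P$ and $M\oplus N$.

\medskip
Thus $P$ agrees with $M\oplus N$ on $\A$, and $M\oplus N\models\psi$.
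\end{proof}

\begin{theorem}\label{thm:converse}
For every set $\Gamma$ of $\Lang$-formulae, $\MLS[\Gamma\cup\Comp(\Gamma)]$ is convex iff all members of $\Gamma$ are lex-closed.

In particular, let $\Lambda$ be the set of all lex-closed formulae. Then $\MLS[\Lambda]$ is convex, and $\MLS[\Lambda\cup\{\psi\}]$ is non-convex for every $\Lang$-formula $\psi\notin\Lambda$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:convex} and Lemma~\ref{lem:comp}.

For necessity, let $\psi\in\Gamma$, let $\A$ be its set of atoms, and let $M$ and $N$ be models of $\psi$ over $X$. Convexity passes to the subtheory $\MLS[\{\psi\}\cup\Comp(\psi)]$, so Lemma~\ref{lem:main} gives $M\oplus M\models\psi$. Choose $\alpha,\beta>|X|$ adequate for $\A$ and $M$. By Lemma~\ref{lem:sum}, there is an $(\alpha,\beta)$-sum $M'$ of $M$ and $M$ that lies above $\bigcup_{x\in X}Nx$. By (S2) and Lemma~\ref{lem:weights}, $M'\models\psi$. A second application of Lemma~\ref{lem:main} gives $M'\oplus N\models\psi$.

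Now $M'$ and $M$ agree on all atoms (A1)--(A3), (A6), and (A7). The same linear forms are defined in both, and $M'\ell=(\alpha+\beta)M\ell$. So $M'\ell$ and $M\ell$ have the same sign, and the same residue for each modulus of $\psi$. By (L1)--(L6), $M'\oplus N$ and $M\oplus N$ agree on $\A$. Hence $M\oplus N\models\psi$, and $\psi$ is lex-closed.

The last claim follows because $\Lambda$ contains all companions.
\end{proof}

For constraints on finite cardinalities, the companions already belong to $\MLSN$. This gives an exact form to the conjecture of \cite{CDM21} on finiteness and cardinality constraints.

\begin{corollary}\label{cor:presburger}
Let $\Gamma$ be a set of propositional combinations of atoms \textup{(A1)} and \textup{(A3)--(A5)}. Then $\MLS[\Gamma^\#\cup\Gamma]$ is convex iff all members of $\Gamma$ are lex-closed. For finite $\Gamma$, this is decidable.

In particular, adding an atom $\ell+c\geq0$ to $\MLSN$ preserves convexity iff there is no assignment $M$ in which $\ell$ is defined and $-c\leq M\ell<0$.
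\end{corollary}
\begin{proof}
Since $\Comp(\Gamma)\subseteq\Gamma^\#$, the first part follows from Theorems~\ref{thm:convex} and~\ref{thm:converse} and Lemma~\ref{lem:decide}.

If $-c\leq M\ell<0$, then the atom holds in $M$ and fails in $M\oplus M$. If there is no such $M$, any two models $M$ and $N$ of the atom have $M\ell\geq0$ and $N\ell\geq0$. Moreover, $c\geq0$ if both of these vanish. So the atom holds in $M\oplus N$.
\end{proof}

The companions cannot simply be dropped from Theorem~\ref{thm:converse}.

\begin{example}\label{ex:nogreatest}
Let $\nu\coloneqq(x=\varnothing\vee x\in y)$. This formula is not lex-closed: take $Mx=My=\emptyset$, $Nx=\{\emptyset\}$, and $Ny=\{\{\emptyset\}\}$. Nevertheless, $\MLS[\{\nu\}]$ is convex.

To see this, let $M$ and $N$ satisfy an $\MLS[\{\nu\}]$-conjunction $\varphi$. Put $\kappa(\sigma)\coloneqq\aleph_0$ if $\sigma$ is live in $M$ or $N$, and $\kappa(\sigma)\coloneqq0$ otherwise. Put $\lambda(x)\coloneqq\lambda_N(x)$ if $Mx=\emptyset\neq Nx$, and $\lambda(x)\coloneqq\lambda_M(x)$ otherwise. Conditions (P1) and (P3) are immediate, and (P2) holds because $y\in\lambda(x)$ implies $\rho(x)<\rho(y)$.

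Lemma~\ref{lem:profile} yields an assignment that satisfies exactly the equations true in both $M$ and $N$, and all membership literals true in both. It also satisfies the instances of $\nu$ in $\varphi$, since a nonempty variable takes $\lambda$ from a model in which it is nonempty. Convexity follows as in Theorem~\ref{thm:convex}.

Thus $\nu$ and $x\in y\vee x'\in y'$ each give a convex extension of $\MLS$. By Theorem~\ref{thm:converse}, together they do not. \qed
\end{example}

We close with the other conjecture of \cite{CDM21}. The theory $\MLSI$ extends $\MLS$ with atoms $x=\bigcap y$, which hold in $M$ when $My\neq\emptyset$ and $Mx=\bigcap My$.

\begin{theorem}\label{thm:MLSI}
The theory $\MLSI$ is not convex, even for conjunctions with a single, unnegated occurrence of $\bigcap$.
\end{theorem}
\begin{proof}
Consider
\[
\varphi\ \coloneqq\ x=\textstyle\bigcap y\ \wedge\ u=y\cup z'\ \wedge\ u'=y\cup z\ \wedge\ z\in u\ \wedge\ z'\in u'\ \wedge\ w=x\cap z\ \wedge\ w'=x\cap z'.
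\]
In a model of $\varphi$, one of $z$ and $z'$ belongs to $y$, since otherwise $z\in z'\in z$. That one includes $x$. Hence $\models\varphi\rightarrow(x=w\vee x=w')$.

On the other hand, the values
\[
z'=w'=\emptyset,\qquad x=z=w=\{\emptyset\},\qquad y=u=\{\{\emptyset\}\},\qquad u'=\{\emptyset,\{\emptyset\}\}
\]
satisfy $\varphi\wedge x\neq w'$. Exchanging $z,u,w$ with $z',u',w'$ gives a model of $\varphi\wedge x\neq w$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The convexity of $\MLS$ extends to all lex-closed formulae, and these form a maximal convex class within $\Lang$. Of the two extensions proposed in \cite{CDM21}, the one with finiteness and cardinality constraints is convex when the constraints are lex-closed, while $\MLSI$ is not convex.

Three questions remain. First, Example~\ref{ex:nogreatest} shows that there are convex extensions that are not lex-closed, and we have not classified the extensions that lack their companions. Second, our test for lex-closure does not cover rank atoms. Third, satisfiability is already NP-complete for $\MLS$ \cite{COP90}, so convexity alone gives no polynomial-time combination procedure. It would be useful to identify the fragments of $\MLSN$ that are decidable in polynomial time, since all of them are convex by Theorem~\ref{thm:convex}.

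\end{document}
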